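\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Q}{\overline{Q_n}}
\newcommand{\CUT}{\mathrm{CUT}_n}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cut}[1]{\langle #1\rangle}
\newcommand{\co}{\complement}
\renewcommand{\theenumi}{\roman{enumi}}

\begin{document}

\title{On the Edges of the Polyhedron of Graph Layout Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Q$ be the closed convex hull of the metrics obtained by placing $n$ points on a line at mutual distances at least $1$. Letchford, Reinelt, Seitz and Theis determined the unbounded edges of this polyhedron and asked for a combinatorial description of the bounded ones. We determine all of its edges. In fact, we find the smallest face containing any two vertices: it is an affine cube, except for one explicit family of pairs, for which it has dimension four and eight vertices. We then extend the description of unbounded edges to faces generated by one vertex and a chain of cuts of any length, under a restriction on the chain that is vacuous for a single cut. Finally, we show that faces of any fixed dimension can be recognised in polynomial time.
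\end{abstract}

\maketitle

\section{Introduction}

Let $n\ge3$ and $[n]=\{1,\dots,n\}$. Real numbers $r_1,\dots,r_n$, any two of which differ by at least $1$, define a metric $d(i,j)=|r_i-r_j|$ on $[n]$. The convex hull of these metrics in $\RR^{\binom n2}$ is denoted by $Q_n$. Its closure $\Q$ is a polyhedron. The vertices of $\Q$ come from the placements on the positions $1,\dots,n$, which are the feasible solutions of the Minimum Linear Arrangement Problem and of other graph layout problems.

The main theorem of Letchford, Reinelt, Seitz and Theis \cite{LRST} lists the unbounded edges of $\Q$. Their paper ends by asking whether the bounded edges also admit a simple description. We answer this question, and so obtain the whole edge structure of $\Q$. Two vertices can fail to be adjacent for just two reasons. Either the two orderings, after one is possibly reversed, can be split into the same left and right parts and differ on both parts, or their first two and last two points form a particular pattern, which we call a pinwheel (Theorem~\ref{th:edges}).

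We also go beyond edges. We determine when a vertex and a chain of $r$ cuts generate a face, for all chains outside an explicit exceptional class (Theorem~\ref{th:chains}). No chain with $r=1$ is exceptional, so this contains the theorem of \cite{LRST}. Our proof does not use that theorem. Exceptional chains, and candidate faces of any fixed dimension, can be tested in polynomial time (Theorem~\ref{th:alg}). The main tool for the two combinatorial results is Theorem~\ref{th:planar}, which describes all the ways of writing a finite metric from the rectilinear plane as a non-negative combination of cut metrics.

Section~\ref{se:lit} recalls earlier work, and Section~\ref{se:dec} is about decompositions into cuts. Bounded edges are treated in Section~\ref{se:edges}, unbounded faces in Section~\ref{se:chains}, and the algorithm in Section~\ref{se:alg}. Section~\ref{se:end} lists some questions that remain.

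We use the following notation. A \emph{layout} is a word $\pi=\pi_1\cdots\pi_n$ listing the points of $[n]$ from left to right. (In \cite{LRST}, the point $\pi_k$ is written $\pi^{-1}(k)$.) The reversed word is $\pi^-$, and $D(\pi)$ is the metric in which $\pi_k$ and $\pi_l$ have distance $|k-l|$. The sets $\pi[k]=\{\pi_1,\dots,\pi_k\}$, $0\le k\le n$, are the \emph{prefixes} of $\pi$, and their complements are its \emph{suffixes}. A subset of $[n]$ is \emph{non-trivial} if it is neither $\emptyset$ nor $[n]$. Note that a non-trivial prefix and a non-trivial suffix of one layout are never nested.

For a non-trivial set $S$ with complement $\co S$, the \emph{cut} $\cut S$ is the unordered pair $\{S,\co S\}$. The \emph{cut metric} $\delta(S)$ is $1$ on the pairs separated by this cut and $0$ on the other pairs. We write $\C(\pi)$ for the set of the $n-1$ cuts $\cut{\pi[k]}$, $0<k<n$. Then
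\begin{equation}\label{eq:sum}
D(\pi)=\sum_{k=1}^{n-1}\delta(\pi[k]).
\end{equation}
The symbol $\subset$ allows equality.

\section{Literature Review}\label{se:lit}

\subsection{The polyhedron $\Q$}

Let $P_n$ be the convex hull of the metrics $D(\pi)$, and let $\CUT$ be the \emph{cut cone}, generated by the cut metrics. Different cuts span different extreme rays of $\CUT$; see \cite{BM,DL}. The study of $P_n$ and $Q_n$ goes back to Amaral and Letchford \cite{AL}. We need the following properties, which can be found in \cite[Section~3]{LRST} and \cite[Section~3]{ST}.

\begin{fact}\label{fact}
We have $\Q=P_n+\CUT$. The vertices of $\Q$ are the metrics $D(\pi)$, and $D(\pi)=D(\sigma)$ if and only if $\sigma\in\{\pi,\pi^-\}$. The polytope $P_n$ is the face of $\Q$ defined by $\sum_{i<j}d(i,j)\ge\binom{n+1}3$.
\end{fact}

In particular, the bounded faces of $\Q$ are the faces of $P_n$. A set is \emph{almost incident} to $\pi$ if it equals $\pi[k-1]\cup\{\pi_{k+1}\}$ for some $k\in[n-1]$.

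\begin{theorem}[{\cite[Theorem~5.5]{LRST}}]\label{th:old}
For a non-trivial set $U$, the half-line $D(\pi)+\RR_+\delta(U)$ is an edge of $\Q$ if and only if neither $U$ nor $\co U$ is almost incident to $\pi$.
\end{theorem}

The proof in \cite{LRST} lifts explicit certificates for $n\le6$. The same paper shows that $D(\pi)$, together with any subset of $\C(\pi)$, generates a face. Theorem~\ref{th:old} already appears in the preprint of Seitz and Theis \cite{ST}. They note that the graph of $P_n$ is not complete, and they ask both about the bounded edges and about the unbounded faces of higher dimension that have only one vertex. We know of no later answer to either question.

\subsection{Decompositions into cuts}

The book \cite{DL} is the standard reference on writing metrics as non-negative combinations of cut metrics. From that theory we take the use of tight triangle inequalities to restrict the cuts that can occur (Lemma~\ref{le:convex}).

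Bandelt and Dress \cite{BD} call a family of cuts \emph{weakly compatible} if there are no four points on which it induces all three partitions into two pairs. They prove that the cut metrics of such a family are linearly independent. It is known that the horizontal and vertical cuts of a finite subset of the plane are weakly compatible, so that their theory applies to the rectilinear plane; see \cite{BC,HMS}. This singles out one decomposition of a planar metric. To determine faces, we need to control all the others as well.

Finally, criteria saying that two vertices are adjacent when their difference has a single component are classical. An example is Chv\'atal's criterion for the stable set polytope \cite{Ch}. The condition on blocks in Theorem~\ref{th:edges} is of this kind.

\section{On Sums of Line Metrics}\label{se:dec}

\subsection{Smallest faces and convex cuts}

A \emph{weighting} is a real function $\lambda$ on the set of cuts. We write $\lambda(S)$ for its value on $\cut S$, and we identify the cut $\cut S$ with its indicator function. The \emph{size} of $\lambda$ is the sum of its values. A \emph{decomposition} of $d$ is a weighting $\lambda\ge0$ with $d=\sum_{\cut S}\lambda(S)\delta(S)$.

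A \emph{representation} of $d\in\Q$ is a pair $(\mu,\nu)$, where $\mu$ is a probability distribution on the layouts, $\nu\ge0$ is a weighting, and
\[
d=\sum_\tau\mu(\tau)D(\tau)+\sum_{\cut S}\nu(S)\delta(S).
\]
By \eqref{eq:sum}, each representation \emph{induces} the decomposition
\begin{equation}\label{eq:induced}
\lambda(S)=\nu(S)+\sum_{\tau:\ \cut S\in\C(\tau)}\mu(\tau).
\end{equation}
Let $F(d)$ be the smallest face of $\Q$ containing $d$. The next two lemmas are standard.

\begin{lemma}\label{le:face}
A vertex $D(\tau)$ lies in $F(d)$ if and only if $\mu(\tau)>0$ in some representation of $d$. A cut metric $\delta(S)$ is a recession direction of $F(d)$ if and only if $\nu(S)>0$ in some representation of $d$. The face $F(d)$ is the sum of the convex hull of these vertices and the cone generated by these cut metrics.
\end{lemma}

\begin{proof}
Take a linear function $f$ whose set of minimisers on $\Q$ is $F(d)$. It is non-negative on cut metrics. A representation therefore describes a point of $F(d)$ exactly when it uses only vertices minimising $f$ and cut metrics on which $f$ vanishes. This gives both `if' parts and the last statement.

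Since $d$ is in the relative interior of $F(d)$, for each $e\in F(d)$ we can write $d=\varepsilon e+(1-\varepsilon)e'$ with $e'\in F(d)$ and $0<\varepsilon<1$. The choices $e=D(\tau)$ and $e=d+\delta(S)$ give the `only if' parts.
\end{proof}

Suppose that some layouts are given. For distinct points $u,v,w$, we say that $v$ is \emph{between} $u$ and $w$ if this is so in each of the given layouts. A cut is \emph{convex} if there is no such triple for which it separates $v$ from both $u$ and $w$. The cuts of the given layouts are convex.

\begin{lemma}\label{le:convex}
If $d$ is a linear combination of the metrics of convex cuts, then every decomposition of $d$ is supported on convex cuts.
\end{lemma}

\begin{proof}
Let $v$ be between $u$ and $w$. The linear function $e\mapsto e(u,v)+e(v,w)-e(u,w)$ equals $2$ on the metrics of cuts separating $v$ from both $u$ and $w$, and $0$ on all other cut metrics. It vanishes at $d$, so cuts of the first kind have weight zero.
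\end{proof}

\subsection{Two layouts}

Now let two layouts $\pi$ and $\sigma$ be given. We draw each point $v$ at $(x_v,y_v)\in\RR^2$, where $x_v$ and $y_v$ are its positions in $\pi$ and $\sigma$. Then $\C(\pi)$ and $\C(\sigma)$ are the cuts made by vertical and by horizontal lines.

\begin{definition}
A \emph{cross} is a partition $\kappa=(L,R,B,T)$ of $[n]$ into four non-empty sets such that $L$ is a prefix and $R$ a suffix of $\pi$, while $B$ is a prefix and $T$ a suffix of $\sigma$. Its weighting is
\[
\rho_\kappa=\cut{L\cup R}+\cut{L\cup B}+\cut{L\cup T}-\cut L-\cut R-\cut B-\cut T .
\]
\end{definition}

The letters stand for left, right, bottom and top. Adding a multiple of $\rho_\kappa$ to a weighting does not change the metric it describes, because
\begin{equation}\label{eq:cross}
\delta(L\cup R)+\delta(L\cup B)+\delta(L\cup T)=\delta(L)+\delta(R)+\delta(B)+\delta(T).
\end{equation}
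Indeed, both sides equal $2$ on pairs from different parts and $0$ on the other pairs. It turns out that there is no other freedom.

\begin{theorem}\label{th:planar}
Let $\lambda^0$ be a decomposition of $d$ supported on $\C(\pi)\cup\C(\sigma)$. Then every decomposition $\lambda$ of $d$ has the form
\[
\lambda=\lambda^0+\sum_\kappa t_\kappa\rho_\kappa,\qquad t_\kappa\ge0,
\]
where $\kappa$ runs over the crosses. In particular, every decomposition other than $\lambda^0$ has strictly smaller size than $\lambda^0$.
\end{theorem}

Call a cut $\cut S$ \emph{wild} if each of the four open quadrants contains a vector $(x_w-x_v,y_w-y_v)$ with $v\in S$ and $w\notin S$. Call it \emph{tame} if it is convex and not wild. The cuts in $\C(\pi)\cup\C(\sigma)$ are tame.

\begin{lemma}\label{le:wild}
Every convex wild cut equals $\cut{L\cup R}$ for some cross $(L,R,B,T)$.
\end{lemma}

\begin{proof}
Let $\cut S$ be convex and wild. Let $I\times J$ and $I'\times J'$ be the smallest closed axis-parallel boxes containing $S$ and $\co S$, respectively.

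Consider the four quadrants centred at a point $v$. By convexity, the other side of the cut does not meet two opposite quadrants. It therefore lies in two adjacent quadrants, and hence in an open half-plane bounded by a horizontal or vertical line through $v$. Thus
\begin{equation}\label{eq:box}
\text{no point lies in the box of the other side.}
\end{equation}
Since the cut is wild, $I$ meets $I'$ and $J$ meets $J'$.

Suppose that neither $I,I'$ nor $J,J'$ are nested. After reflecting the axes if necessary, both ends of $I$ are smaller than the corresponding ends of $I'$, and likewise for $J$ and $J'$. By \eqref{eq:box}, each $v\in S$ then has $x_v<\min I'$ or $y_v<\min J'$. So no point of $\co S$ is both to the left of and below a point of $S$, contrary to wildness.

Hence one of the two pairs is nested. The conclusion is symmetric in the two axes and in the two sides, since $\cut{L\cup R}=\cut{B\cup T}$. We may therefore assume that $I'\subset I$. By \eqref{eq:box}, $\co S$ splits into a set $B$ below $J$ and a set $T$ above $J$. Both are non-empty, because $J'$ meets $J$. So $J\subset J'$, and in the same way $S$ splits into non-empty sets $L$ and $R$ to the left and to the right of $I'$. Then $(L,R,B,T)$ is a cross.
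\end{proof}

\begin{lemma}\label{le:tame}
The metrics of the tame cuts are linearly independent.
\end{lemma}

\begin{proof}
We first show that the tame cuts are weakly compatible. Take four points. If one of them, $v$, is between two others, $u$ and $w$, then no convex cut separates $\{u,w\}$ from the remaining pair.

Otherwise, none of the four is extreme among them in both coordinates. For if one were, say, both leftmost and lowest, then no two of the others could form an increasing pair, and these three would form a decreasing triple. So the leftmost, rightmost, lowest and highest points $l,r,b,t$ are distinct. The vectors from $l$ and $r$ to $b$ and $t$ lie in four different quadrants. Hence no tame cut separates $\{l,r\}$ from $\{b,t\}$.

The lemma now follows from the independence theorem of Bandelt and Dress. For completeness, we prove that theorem by induction on $n$. For $n=3$, the three cut metrics are independent. Let $n\ge4$, and let $\sum_{\cut S}c(S)\delta(S)=0$, where $c$ has weakly compatible support. Deleting a point $v$ preserves weak compatibility. By induction, $c(S)+c(S\cup\{v\})=0$ whenever $\emptyset\ne S\subsetneq[n]\setminus\{v\}$. Any two non-trivial sets are joined by a sequence of non-trivial sets in which one point is added or removed at a time, so $|c|$ is constant. The family of all cuts is not weakly compatible, so $c=0$.
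\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:planar}]
For any cross, the cuts $\cut{L\cup B}$ and $\cut{L\cup T}$ are convex, by \eqref{eq:cross} and Lemma~\ref{le:convex}. Each point of $R\cup T$ is to the right of all of $L$ and above all of $B$, so $\cut{L\cup B}$ is not wild. By reflection, neither is $\cut{L\cup T}$. Thus all cuts in $\rho_\kappa$ other than $\cut{L\cup R}$ are tame.

By Lemma~\ref{le:convex}, $\lambda$ is supported on convex cuts. For each wild cut $\cut S$ in its support, choose a cross $\kappa$ as in Lemma~\ref{le:wild} and set $t_\kappa=\lambda(S)$. Set $t_\kappa=0$ for all other crosses. The weighting $\lambda-\lambda^0-\sum_\kappa t_\kappa\rho_\kappa$ is supported on tame cuts, and the corresponding combination of cut metrics is zero. By Lemma~\ref{le:tame}, this weighting vanishes. The last statement holds because each $\rho_\kappa$ has size $-1$.
\end{proof}

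\section{Bounded Edges of $\Q$}\label{se:edges}

\subsection{The adjacency criterion}

Given layouts $\pi$ and $\sigma$, at most one of $\sigma$ and $\sigma^-$ shares a non-trivial prefix with $\pi$. Otherwise a non-trivial prefix and a non-trivial suffix of $\sigma$ would be nested. We say that the pair $\pi,\sigma$ is \emph{aligned} if $\sigma^-$ shares no non-trivial prefix with $\pi$. Any pair can be aligned by reversing $\sigma$ if necessary, and this does not change $D(\sigma)$.

\begin{definition}
Let $0=k_0<k_1<\dots<k_s=n$ be the indices $k$ with $\pi[k]=\sigma[k]$. The sets $\pi[k_i]\setminus\pi[k_{i-1}]$ are the \emph{blocks} of the pair. We denote by $m(\pi,\sigma)$ the number of blocks with at least two points.

The pair is a \emph{pinwheel} if there are four distinct points $a,b,c,e$ such that
\[
\pi=a\,b\cdots c\,e\qquad\text{and}\qquad \sigma\text{ or }\sigma^-\text{ has the form }c\,a\cdots e\,b .
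\]
The other $n-4$ points may be ordered arbitrarily in each of the two words.
\end{definition}

Here is our main result.

\begin{theorem}\label{th:edges}
Let $n\ge3$, and let $\pi,\sigma$ be aligned layouts with $D(\pi)\ne D(\sigma)$. Then $D(\pi)$ and $D(\sigma)$ are joined by an edge of $\Q$ if and only if $m(\pi,\sigma)=1$ and the pair is not a pinwheel. More precisely, let $F$ be the smallest face containing both vertices.
\begin{enumerate}
\item If the pair is not a pinwheel, then $F$ is affinely isomorphic to a cube of dimension $m(\pi,\sigma)$. Its vertices are obtained by keeping the blocks in order and arranging each block either as in $\pi$ or as in $\sigma$.
\item If the pair is a pinwheel, then $F$ has dimension four and eight vertices. These are obtained from $\pi$ or $\sigma$ by exchanging the first two points, the last two points, both pairs, or neither.
\end{enumerate}
\end{theorem}

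Before the proof, we give some consequences.

\begin{corollary}
Every bounded two-dimensional face of $\Q$ is a triangle or a parallelogram.
\end{corollary}

\begin{proof}
A polygon other than a triangle has two non-adjacent vertices, and it is the smallest face containing them.
\end{proof}

Let $c_j$ be the number of layouts of $[j]$ that have none of $[1],\dots,[j-1]$ as a prefix. These are the indecomposable permutations, and $c_2,\dots,c_6$ are $1,3,13,71,461$.

\begin{corollary}
For $n\ge4$, the graph of $P_n$ has diameter two, and each vertex has degree
\[
\sum_{j=2}^n(n-j+1)\,c_j-\frac{n!}2-(n-4)!.
\]
As $n\to\infty$, the proportion of pairs of vertices that are not adjacent is $(4+o(1))/n^2$.
\end{corollary}

\begin{proof}
By symmetry, fix $\pi=12\cdots n$. One layout $\sigma$ has $m(\pi,\sigma)=0$, and $\sum_{j=2}^n(n-j+1)c_j$ layouts have $m(\pi,\sigma)=1$. Let $A_n$ be the number of remaining layouts. Each of them shares a non-trivial prefix with $\pi$. They are therefore aligned with $\pi$, and they give $A_n$ different non-neighbours of $D(\pi)$. Pinwheels give $(n-4)!$ further non-neighbours, since the layouts of a pinwheel have no common cut (Lemma~\ref{le:pin} below). So there are $N_n=A_n+(n-4)!$ non-neighbours, and the degree is $n!/2-1-N_n$, as claimed.

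If $m(\pi,\sigma)\ge2$, then $\sigma[k]=[k]$ for some $k$ with $2\le k\le n-2$. Hence $A_n\le\sum_{k=2}^{n-2}k!\,(n-k)!$, and
\[
\frac{N_n}{n!}\le\frac{n-3}{\binom n2}+\frac1{24}\le\frac15+\frac1{24}<\frac14 .
\]
Two non-adjacent vertices thus have fewer than $n!/2$ non-neighbours in total, themselves included. So they have a common neighbour. As $N_n>0$, the diameter is two.

The upper bound on $A_n$ is $2(n-2)!+O((n-3)!)$. Counting the layouts that begin with $2,1$ or end with $n,n-1$ gives $A_n\ge2((n-2)!-1)-(n-4)!$. Therefore $N_n=(2+o(1))(n-2)!$.
\end{proof}

\begin{example}
For $n=4,5,6$, the degrees are $9$, $49$ and $297$. The vertex $D(1234)$ has two non-neighbours. One is $D(2143)$, for which the blocks are $\{1,2\}$ and $\{3,4\}$. The other is $D(3142)$, which comes from a pinwheel. Here $D(1234)+D(3142)=D(2143)+D(1324)$.
\end{example}

\begin{remark}
Theorem~\ref{th:edges} also gives the bounded edges of $Q_n$ itself. A point of $Q_n\setminus P_n$ is a convex combination involving a placement in which some gap between consecutive points exceeds $1$. Letting that gap range over $[1,\infty)$ shows that the point is in the relative interior of a half-line contained in $Q_n$. So the bounded faces of $Q_n$ are again the faces of $P_n$.
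\end{remark}

\subsection{Proof of the criterion}

Throughout this subsection, $D(\pi)\ne D(\sigma)$. Thus $\Omega=\{\pi,\sigma,\pi^-,\sigma^-\}$ has four members.

\begin{lemma}\label{le:pin}
If $\pi,\sigma$ is a pinwheel, then $\C(\pi)\cap\C(\sigma)=\emptyset$.
\end{lemma}

\begin{proof}
On $\{a,b,c,e\}$, each cut of $\pi$ induces $a|bce$, $ab|ce$ or $abc|e$. Each cut of $\sigma$ induces $c|aeb$, $ca|eb$ or $cae|b$.
\end{proof}

The $k$th \emph{step} of a layout $\tau$ is the pair $(\tau[k],\tau[k+1])$, for $0\le k\le n-1$. A pair of sets is \emph{plain} if it is a step of a member of $\Omega$. The next lemma explains where pinwheels come from.

\begin{lemma}\label{le:cycle}
Let $1\le k\le n-2$, and let $\varphi$ be a permutation of $\Omega$ such that $\omega[k]\subset\varphi(\omega)[k+1]$ for all $\omega\in\Omega$. If one of the pairs $(\omega[k],\varphi(\omega)[k+1])$ is not plain, then $\pi,\sigma$ is a pinwheel and $k\in\{1,n-2\}$.
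\end{lemma}

\begin{proof}
Non-trivial prefixes and suffixes are not nested, so $\varphi(\omega)\ne\omega^-$ for all $\omega$. Any three members of $\Omega$ include a layout and its reverse, so $\varphi$ has no cycle of length three. Fixed points give plain pairs. If $\varphi$ exchanges $\omega$ and $\omega'$, then
\[
\omega[k]\cup\omega'[k]\subset\omega[k+1]\cap\omega'[k+1].
\]
Comparing sizes, we get $\omega[k]=\omega'[k]$ or $\omega[k+1]=\omega'[k+1]$. In either case both pairs are plain.

So $\varphi$ is a cycle of length four. It satisfies $\varphi^2(\omega)=\omega^-$ and $\varphi^{-1}(\omega)=\varphi(\omega)^-$. Taking complements in the assumed inclusions shows that they also hold with $\varphi^{-1}$ and $n-1-k$ in place of $\varphi$ and $k$. We may therefore assume that $2k+1\le n$.

Let $\omega\in\Omega$. The set $\omega[k]$ lies among the first $k+1$ points of $\varphi(\omega)$, and $\varphi^{-1}(\omega)[k]$ consists of the last $k$ points of $\varphi(\omega)$. These two sets are thus disjoint, and both are contained in $\omega[k+1]$. It follows that $k=1$, and that the first point of $\varphi^{-1}(\omega)$ is the second point of $\omega$. Put $\eta=\varphi(\pi)\in\{\sigma,\sigma^-\}$. Taking $\omega=\pi^-,\eta,\eta^-,\pi$ in turn gives
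\[
\eta_1=\pi_{n-1},\qquad\eta_2=\pi_1,\qquad\eta_{n-1}=\pi_n,\qquad\eta_n=\pi_2 .
\]
Since $\eta_1\ne\eta_n$, we have $n\ge4$, and the pair is a pinwheel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:edges}]
Let $d=\frac12(D(\pi)+D(\sigma))$, so that $F=F(d)$. Let $(\mu,\nu)$ be a representation of $d$. Summing all distances shows that $\nu=0$, by Fact~\ref{fact}. The induced decomposition $\lambda$ therefore has size $n-1$. So does the decomposition
\[
\lambda^0=\frac12\sum_{k=1}^{n-1}\bigl(\cut{\pi[k]}+\cut{\sigma[k]}\bigr).
\]
Theorem~\ref{th:planar} gives $\lambda=\lambda^0$.

Replace $\mu(\tau)$ by $\frac12(\mu(\tau)+\mu(\tau^-))$. This leaves $\lambda$ unchanged and can only enlarge the support of $\mu$. Let $\tau$ be a random layout with distribution $\mu$. For a non-trivial set $S$ with $k$ elements, the event $\cut S\in\C(\tau)$ is the disjoint union of the equally likely events $\tau[k]=S$ and $\tau^-[k]=S$. Hence
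\begin{equation}\label{eq:marg}
\Pr(\tau[k]=S)=\tfrac12\lambda^0(S)=\tfrac14\,g(S),
\end{equation}
where $g(S)$ is the number of members of $\Omega$ that have $S$ as a prefix. In particular, the first and the last step of every layout in the support are plain.

For $1\le k\le n-2$, define a matrix indexed by $\Omega\times\Omega$ by
\[
X_{\omega,\omega'}=\frac{4\Pr\bigl(\tau[k]=\omega[k],\ \tau[k+1]=\omega'[k+1]\bigr)}{g(\omega[k])\,g(\omega'[k+1])}.
\]
By \eqref{eq:marg}, $X$ is doubly stochastic, and the $k$th step of each layout in the support corresponds to a positive entry. By the Birkhoff--von Neumann theorem, $X$ is a convex combination of permutation matrices. So each positive entry has the form $X_{\omega,\varphi(\omega)}$, for a permutation $\varphi$ all four of whose entries are positive. Such a $\varphi$ satisfies the inclusions of Lemma~\ref{le:cycle}. Therefore every step of every layout in the support is plain, except possibly for steps $1$ and $n-2$ when the pair is a pinwheel.

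\smallskip\noindent\emph{The pair is not a pinwheel.}
Since the pair is aligned, no non-trivial set is a prefix both of one of $\pi,\sigma$ and of one of $\pi^-,\sigma^-$. So each layout in the support, after reversal if necessary, uses only steps of $\pi$ and $\sigma$. It can change from one to the other only at a common prefix. It is thus one of the layouts in (i). Conversely, if $\tau$ is one of those layouts and $\tau'$ makes the opposite choice in every block, then $D(\tau)+D(\tau')=2d$ by \eqref{eq:sum}. By Lemma~\ref{le:face}, the vertices of $F$ are as stated.

For each block $\pi[k_i]\setminus\pi[k_{i-1}]$ with at least two points, put
\[
z_i=\sum_{k_{i-1}<k<k_i}\bigl(\delta(\sigma[k])-\delta(\pi[k])\bigr).
\]
The vertices of $F$ are obtained by adding to $D(\pi)$ any subset of the $z_i$. The cuts appearing in these sums are tame and pairwise distinct. So the $z_i$ are linearly independent by Lemma~\ref{le:tame}, and $F$ is an affine cube of dimension $m(\pi,\sigma)$.

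\smallskip\noindent\emph{The pair is a pinwheel.}
By Lemma~\ref{le:pin}, no two members of $\Omega$ share a non-trivial prefix. So for each $\tau$ in the support, the sets $\tau[2],\dots,\tau[n-2]$ are prefixes of a single member of $\Omega$. Up to reversal, $\tau$ is then one of the eight layouts in (ii). These have different sets of cuts, and so give eight different vertices.

Write $\delta_v=\delta(\{v\})$. The two exchanges in $\pi$ add $\delta_b-\delta_a$ and $\delta_c-\delta_e$ to $D(\pi)$. The two exchanges in $\sigma$ add $\delta_a-\delta_c$ and $\delta_e-\delta_b$ to $D(\sigma)$. These four vectors sum to zero. Hence $d$ is the average of the eight vertices, and all of them lie in $F$. By Lemma~\ref{le:tame}, the four vectors span a space of dimension three. This space does not contain $D(\sigma)-D(\pi)$, whose expansion in tame cuts involves $\delta(\{a,b\})$. So $\dim F=4$.
\end{proof}

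\section{Unbounded Faces with a Single Vertex}\label{se:chains}

We now replace the set $U$ of Theorem~\ref{th:old} by a \emph{chain} $U_1\subsetneq\dots\subsetneq U_r$ of non-trivial sets. Almost incident sets are replaced by the following objects.

\begin{definition}
A \emph{detour} of $\pi$ is a sequence of sets $W_1,\dots,W_s$, with $s\ge1$, such that no $\cut{W_i}$ lies in $\C(\pi)$ and, for some $k$ with $0\le k\le n-s-1$,
\[
\pi[k]\subsetneq W_1\subsetneq\dots\subsetneq W_s\subsetneq\pi[k+s+1].
\]
The chain \emph{carries} the detour if each $W_i$ is one of the sets $U_j$ or $\co U_j$.

The chain is \emph{exceptional} for $\pi$ if both of the following hold:
\begin{itemize}
\item[(a)] $|U_1|=1$ or $|U_r|=n-1$;
\item[(b)] for some $i<j$, the points of $U_i\cup\co U_j$ are consecutive in $\pi$ and include neither $\pi_1$ nor $\pi_n$.
\end{itemize}
\end{definition}

\begin{theorem}\label{th:chains}
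Let $n\ge3$, and let $U_1\subsetneq\dots\subsetneq U_r$ be a chain that is not exceptional for $\pi$. Then
\[
G=D(\pi)+\cone\{\delta(U_1),\dots,\delta(U_r)\}
\]
is a face of $\Q$ if and only if the chain carries no detour of $\pi$. In that case the face has dimension $r$.
\end{theorem}

When $r=1$, condition (b) cannot hold, and only detours with $s=1$ can be carried. The detours with $s=1$ are exactly the almost incident sets. So the case $r=1$ is Theorem~\ref{th:old}. For $r\ge2$, some restriction on the chain is needed.

\begin{example}
Let $\pi=12345$, $U_1=\{3\}$ and $U_2=\{1,3,5\}$. This chain is exceptional and carries no detour. By \eqref{eq:sum}, and by \eqref{eq:cross} for the partition $\{1\},\{5\},\{3\},\{2,4\}$,
\begin{multline*}
2D(\pi)+3\delta(U_1)+\delta(U_2)\\
=D(31245)+D(35421)+\delta(\{1,5\})+\delta(\{1,2\})+\delta(\{1,2,3\}).
\end{multline*}
So every face containing $G$ also contains $D(31245)$, and $G$ is not a face.
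\end{example}

\begin{proof}[Proof of Theorem~\ref{th:chains}]
Suppose that the chain carries a detour. Replacing the prefixes $\pi[k+i]$ by the sets $W_i$ gives a layout $\tau\notin\{\pi,\pi^-\}$ with
\[
D(\tau)+\sum_{i=1}^s\delta(\pi[k+i])=D(\pi)+\sum_{i=1}^s\delta(W_i)\in G .
\]
By Lemma~\ref{le:face}, every face containing $G$ contains the vertex $D(\tau)$. As $D(\pi)$ is the only extreme point of $G$, the set $G$ is not a face.

Now suppose that the chain carries no detour. We may take $\pi=12\cdots n$. Choose a layout $\sigma$ that has every $U_i$ as a prefix, and put
\[
d=D(\pi)+\sum_{i=1}^r\delta(U_i),\qquad
\lambda^0=\sum_{k=1}^{n-1}\cut{[k]}+\sum_{i=1}^r\cut{U_i}.
\]
Let $(\mu,\nu)$ be any representation of $d$, with induced decomposition $\lambda$. Write $\lambda=\lambda^0+\sum_\kappa t_\kappa\rho_\kappa$ as in Theorem~\ref{th:planar}, and call $\kappa$ \emph{active} if $t_\kappa>0$.

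\smallskip\noindent\emph{No cross is active.}
Suppose otherwise, and choose an active cross $(L,R,B,T)$ with $L=[k]$ as small as possible. In every cross, the points $1,n,\sigma_1,\sigma_n$ lie in the four parts, in this order. The cuts with a positive coefficient in any $\rho_\kappa$ split these four points into two pairs, while those with a negative coefficient split off a single one. There is thus no cancellation between crosses, and
\begin{equation}\label{eq:drop}
0\le\lambda(Y)<\lambda^0(Y)\qquad\text{for }Y\in\{L,R,B,T\}.
\end{equation}

The cuts $\cut B$ and $\cut T$ do not separate $1$ from $n$, so they are not in $\C(\pi)$. By \eqref{eq:drop}, $B=U_i$ and $T=\co U_j$ for some $i$ and $j$, and $i<j$ because $B\subsetneq\co T$. Since $B\cup T=\co(L\cup R)$, condition (b) holds. Therefore (a) fails, and each cut of the chain has at least two points on either side. In particular, $|B|,|T|\ge2$.

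The cut $\cut L$ does not separate $\sigma_1$ from $\sigma_n$, so it is not a cut of the chain. Thus $\lambda^0(L)=1$ and $\lambda(L)<1$. By \eqref{eq:induced}, there is a layout $\tau$ with $\mu(\tau)>0$ and $\cut L\notin\C(\tau)$. Each cut of $\tau$ lies in the support of $\lambda$, and so is of one of three kinds:
\begin{itemize}
\item a cut of $\pi$;
\item a cut of the chain;
\item a cut $\cut{L'\cup Y}$, where $(L',R',B',T')$ is active and $Y\in\{R',B',T'\}$.
\end{itemize}
Only the first kind can have a side with a single point. So the ends of $\tau$ are $1$ and $n$. Reversal does not affect $\C(\tau)$, so we may assume that $\tau_1=1$.

Since $\tau[k]\ne[k]$, there is a least $h\le k$ with $\tau_h\ne h$. The set $S=\tau[h]$ contains $1$, has at most $k$ points, and has at most one point outside $L$. The cut $\cut S$ is not of the first kind, because $S$ contains $1$ and is not a prefix of $\pi$. It is not of the third kind, because there the side containing $1$ has more than $|L'|\ge k$ points. So it is of the second kind, and $S$ is a prefix or a suffix of $\sigma$. As $S$ contains the point $1\notin B\cup T$, it contains all of $B$ or all of $T$. Then $S$ has two points outside $L$, a contradiction.

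\smallskip\noindent\emph{The face $F(d)$ is $G$.}
We now know that $\lambda=\lambda^0$. Let $\mu(\tau)>0$. Every non-trivial prefix of $\tau$ is a prefix of $\pi$, a suffix of $\pi$, or one of the sets $U_j$ and $\co U_j$. The prefixes of $\tau$ are nested, so the first two possibilities cannot both occur. After reversing $\tau$ if necessary, the second does not occur. If $\tau\ne\pi$, then a maximal run of consecutive prefixes of $\tau$ that are not prefixes of $\pi$ is a detour carried by the chain. Hence $\tau=\pi$.

So $\mu$ is supported on $\{\pi,\pi^-\}$, and \eqref{eq:induced} gives $\nu=\sum_i\cut{U_i}$. By Lemma~\ref{le:face}, $F(d)=G$. The cuts $\cut{U_i}$ are distinct members of $\C(\sigma)$, so $\dim G=r$ by Lemma~\ref{le:tame}.
\end{proof}

\section{Faces of Fixed Dimension}\label{se:alg}

For more than two layouts we have no analogue of Theorem~\ref{th:planar}. Lemma~\ref{le:convex} nevertheless suffices for an efficient test.

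\begin{theorem}\label{th:alg}
Fix an integer $k$. Given a non-empty list $\Pi$ of layouts of $[n]$ and a list $\mathcal U$ of non-trivial sets, let
\[
G=\conv\{D(\pi):\pi\in\Pi\}+\cone\{\delta(U):U\in\mathcal U\}.
\]
One can decide in polynomial time whether $G$ is a face of $\Q$ in each of the following cases:
\begin{enumerate}
\item $\dim G\le k$;
\item $\Pi$ consists of one layout and $\mathcal U$ is a chain, exceptional or not.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (i), use linear algebra to select one listed vertex and at most $k$ further generators that give a polyhedron with the same affine hull as $G$. In case (ii), select all generators. Let $d$ be the average of the selected vertices plus the sum of the selected cut metrics. Then $d$ is in the relative interior of $G$. Hence $G\subset F(d)$, and $G$ is a face if and only if $G=F(d)$.

Every chain, and in particular every single set, consists of prefixes of some layout. So $d$ is a combination of the cut metrics of $q$ layouts, where $q\le k+1$ in case (i) and $q=2$ in case (ii). We take betweenness with respect to these layouts, and put $h=2^{2^{q-1}}$.

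By the Erd\H os--Szekeres theorem \cite{ES}, a sequence of $p^2+1$ distinct numbers has a monotone subsequence of length $p+1$. Applying this $q-1$ times shows that any $h+1$ points include three, one of which is between the other two. Call $S\subset[j]$ \emph{convex in $[j]$} if, whenever $u,v,w\in[j]$ and $v$ is between $u$ and $w$, the set $S\cap\{u,v,w\}$ is neither $\{v\}$ nor $\{u,w\}$. There are then no $h+1$ points on which the convex sets induce all subsets. By the Sauer--Shelah lemma \cite{Sa,Sh}, a family with this property has at most $\sum_{i\le h}\binom ji\le(n+1)^h$ members. A set convex in $[j+1]$ restricts to a set convex in $[j]$. So the sets convex in $[n]$ can be listed in polynomial time, by adding one point at a time.

Form the acyclic digraph whose nodes are these sets and whose arcs are the pairs of nodes $(S,S\cup\{v\})$ with $v\notin S$. Its paths from $\emptyset$ to $[n]$ are the layouts all of whose cuts are convex. Consider the following linear system. The variables are a non-negative unit flow from $\emptyset$ to $[n]$ and a weighting $\nu\ge0$ of the convex cuts. Writing $z(S)$ for the flow through the node $S$, we require
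\[
d=\sum_{S\text{ non-trivial node}}z(S)\delta(S)+\sum_{\cut S\text{ convex}}\nu(S)\delta(S).
\]
By Lemma~\ref{le:convex}, each representation of $d$ gives a solution. Conversely, each decomposition into paths of the flow of a solution gives a representation.

By linear programming, find all arcs and all cuts whose variables are positive in some solution. By averaging, a single solution is positive on all of them. Any path from $\emptyset$ to $[n]$ along these arcs can be given positive weight in a path decomposition of that solution. By Lemma~\ref{le:face}, these paths are exactly the layouts $\tau$ with $D(\tau)\in F(d)$, and the cuts found are exactly those whose metrics are recession directions of $F(d)$.

The paths can be counted by dynamic programming, and $F(d)$ has half that many vertices. Recall that $G\subset F(d)$, and that cut metrics span distinct extreme rays of $\CUT$. So $G=F(d)$ if and only if the numbers of distinct vertices and of distinct cuts in the input equal the numbers found for $F(d)$.
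\end{proof}

\section{Concluding Remarks}\label{se:end}

Theorem~\ref{th:edges} and the case $r=1$ of Theorem~\ref{th:chains} together describe every edge of $\Q$. The question of \cite{ST} on faces of higher dimension with a single vertex is answered only in part. We have no combinatorial criterion for exceptional chains, or for families of cuts that do not come from a chain. It would also be interesting to lower the exponent in Theorem~\ref{th:alg}, which in our proof is doubly exponential in $k$, and to find a version of Theorem~\ref{th:planar} for three layouts.

\end{document}
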